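# Expressivity of Neural Networks at the Edge of Chaos via the Subspace Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a ReLU network $f:[0,1]\to[0,1]$ is composed with itself $k$ times, how large must a network for $f^k$ be, and can we tell by inspecting $f$? Earlier work describes a phase transition between an easy *doubling* regime and a hard *chaotic* regime, but leaves out the boundary between them. We classify every $f$. The optimal size is $O(\log k)$ in the doubling regime, $\Theta(\log^2k)$ on the boundary, and $\Theta(k)$ in the chaotic regime, with matching depth-width tradeoffs. We then show that no network with rational or algebraic weights lies on the boundary. More generally, no continuous piecewise affine interval map with algebraic coefficients is infinitely renormalizable. This was known for maps without flat pieces, and it is false for real coefficients. It follows that positivity of topological entropy, and with it exponential depth separation, is decidable for these maps.

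## 1 Introduction

Composing a layer with itself is the simplest way to make a network deep. Telgarsky (2016) showed that shallow neural networks (NNs) need exponential width to approximate the iterates of the tent map. Chatziafratis et al. (2019, 2020) obtained such bounds for every map with a period that is not a power of two, and Bu et al. (2020) related them to topological entropy.

Sanford and Chatziafratis (2021) sharpened these bounds using the itineraries of cycles. They also described a phase transition for symmetric unimodal maps. With finitely many periods, $f^k$ has polynomially many oscillations and the iterates have finite VC-dimension. With a period that is not a power of two, the oscillations are exponential and the VC-dimension is infinite.

These cases are not exhaustive, because the periods of $f$ may be exactly the powers of two. For such a map, a search through cycles of increasing length never certifies either easiness or hardness. We therefore ask:

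> *Which growth rates can the cost of $f^k$ have, and can we determine from the weights of $f$ which one occurs?*

We answer both parts, without assuming unimodality, symmetry or concavity.

- There are three regimes, and in each we determine the depth-width tradeoff up to constants in the exponent.
- The middle regime has zero entropy but infinite VC-dimension. It requires a transcendental weight.
- For algebraic weights, an algorithm decides which of the other two regimes holds.

### 1.1 Function Approximation and NNs

Let $\mathcal N(u,\ell)$ be the class of functions computed by ReLU networks with at most $\ell$ hidden layers of at most $u$ units. Weights are unrestricted. A network with scalar input and layer widths $u_i$ has at most $\prod_i(u_i+1)$ affine pieces. We write $\mathrm{Size}(F)$ for the least number of units that compute $F$ exactly, and $\log$ for $\log_2$.

A *ReLU map* is a continuous map $f:[0,1]\to[0,1]$ with finitely many affine pieces. Let $B$ be its set of breakpoints, including $0$ and $1$, and let $m=|B|$. A *plateau* is a closed piece of slope zero. We call $f$ *algebraic* if all numbers in $B\cup f(B)$ are algebraic. This covers every $f$ computed by a network with rational weights.

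For a threshold $t$, let $\mathcal H_{f,t}=\{x\mapsto\mathbf 1[f^k(x)\ge t]:k\in\mathbb N\}$.

### 1.2 Discrete Dynamical Systems

By Sharkovsky's theorem, every ReLU map lies in exactly one of the following regimes. We attach a rate $\Phi(k)$ to each.

| Regime | Periods of $f$ | $\Phi(k)$ |
|---|---|---|
| Doubling | $1,2,\dots,2^q$ for some $q$ | $\log k$ |
| Edge | all powers of two, and no others | $\log^2k$ |
| Chaotic | some period is not a power of two | $k$ |

We use two classical facts about continuous interval maps (Block and Coppel, 1992; Alsedà et al., 2000). A *horseshoe* is a pair of nondegenerate closed intervals with disjoint interiors, each of whose images contains both.

- **(F1)** A map is chaotic if and only if its topological entropy is positive, and if and only if some iterate has a horseshoe. In that case some iterate has a horseshoe of two disjoint intervals.
- **(F2)** A map that is not chaotic exchanges the left and right halves of each of its cycles of even length.

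**Definition 1.** A *cycle of intervals* of period $p$ is a union of pairwise disjoint nondegenerate closed intervals $I_0,\dots,I_{p-1}$, called *floors*, with $f(I_i)\subseteq I_{i+1\bmod p}$. A *tower* is a nested sequence $(C_n)_{n\ge n_0}$ of such cycles with strictly increasing periods $p_n$. A map with a tower is *infinitely renormalizable*.

We also use Theorem C of Martens and Tresser (1996).

- **(F3)** A ReLU map without plateaus is not infinitely renormalizable.

### 1.3 Our Main Contributions

**Theorem 1 (Three regimes).** *Let $f$ be a ReLU map. There are $c,C,\varepsilon>0$, depending only on $f$, such that the following hold for all $k\ge C$.*

1. *If $u,\ell\ge C$ and $\ell\log u\ge C\,\Phi(k)$, then $f^k\in\mathcal N(u,\ell)$.*
2. *If $f$ has a period greater than $2$ and $\ell\log(2u)\le c\,\Phi(k)$, then $\|f^k-g\|_\infty\ge\varepsilon$ for every $g\in\mathcal N(u,\ell)$.*

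*If $f$ has a period greater than $2$, then moreover $\mathrm{Size}(f^k)=\Theta(\Phi(k))$ and $f^k$ has $2^{\Theta(\Phi(k))}$ affine pieces.*

**Theorem 2 (No algebraic towers).** *No algebraic ReLU map is infinitely renormalizable. In particular, none lies in the edge regime.*

**Theorem 3 (A decidable phase transition).** *For an algebraic ReLU map $f$, the following are equivalent:*

1. *$f$ has zero topological entropy.*
2. *$f$ has finitely many periods.*
3. *$\mathrm{Size}(f^k)=O(\log k)$.*
4. *$\mathrm{Size}(f^k)=o(k)$.*
5. *$f^k$ has polynomially many affine pieces.*
6. *$\mathcal H_{f,t}$ has finite VC-dimension for every $t$.*

*An algorithm, given $B$ and the values of $f$ on $B$, decides whether these hold. If they do, it returns the largest period.*

**Remark.** A recurrent ReLU network with scalar state and rational weights can therefore be shortened either exponentially or by no more than a constant factor. Some restriction on the state is needed for algorithmic results of this kind: in dimension four, the entropy of continuous piecewise affine maps cannot even be approximated (Koiran, 2001).

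**Our Techniques.** For the upper bounds, we show that orbits of non-chaotic maps consist of few periodic stretches. A network can skip over each stretch by binary search.

For Theorem 2, we show that the return maps of a tower expand exponentially wherever they are not flat. An interval deep in the tower is then almost filled by boundedly many intervals that eventually collapse to points. Their lengths are products of a fixed finite set of numbers. Their sum approximates the length of the interval better than the Subspace Theorem allows. The error is nonzero because it is the measure of a set with nonempty interior.

## 2 Warm-up Examples

Consider the clipped tent maps $f_a(x)=\min(a,2x,2-2x)$, which realize every set of periods allowed by Sharkovsky's theorem (Alsedà et al., 2000).

- At $a=6/7$ there is a 3-cycle $(\frac27,\frac47,\frac67)$, so $\mathrm{Size}(f_a^k)=\Theta(k)$.
- At $a=14/17$ the longest cycle is $(\frac6{17},\frac{12}{17},\frac{10}{17},\frac{14}{17})$, so $\mathrm{Size}(f_a^k)=\Theta(\log k)$.
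- The periods $2,4,8,\dots$ appear at $a=\frac45,\frac{14}{17},\frac{212}{257},\dots$. At the limit $a_\infty=0.824908\ldots$ the map is in the edge regime, so $\mathrm{Size}(f_{a_\infty}^k)=\Theta(\log^2k)$.

A single plateau is thus enough to make (F3) fail. Plateaus arise in a ReLU network whenever all units of a layer are inactive.

The number $a_\infty$ is twice the Thue–Morse constant, which is transcendental by Mahler (1929). Mahler's proof relies on a functional equation, which reflects the single slope and the self-similar combinatorics of this example. A general map has many slopes and plateaus, and its combinatorics can change from level to level. Our argument needs no functional equation.

## 3 Depth-Width Tradeoffs via Fast-Forwarding

### 3.1 Towers

Call a tower *tight* if, with $K=\bigcap_nC_n$:

- **(T1)** each floor is mapped onto the next;
- **(T2)** the endpoints of all floors lie in $K$;
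- **(T3)** $B\cap C_{n_0}\subseteq K$.

In any tower, every point of $\bigcap_nC_n$ has an infinite orbit, because its first $p_n$ iterates lie in different floors. The next three lemmas are proved in Appendix A.

**Lemma 1.** *Any tower can be made tight by discarding finitely many levels and shrinking floors. The resulting set $K$ contains a breakpoint, and it contains the $\omega$-limit set of each point of the original intersection.*

**Lemma 2.** *For a tight tower, $K$ contains a nondegenerate interval. There are $\chi>0$ and an integer $A$ such that, on every floor of level $n$, the map $f^{p_n}$ has at most $A$ affine pieces and its nonzero slopes have absolute value at least $e^{\chi p_n}/A$.*

**Lemma 3.** *An edge map has a nonempty finite family of tight towers, with periods $p_n=2^n$ and a common $n_0$, such that the following holds. If $Z$ is the union of their cycles $C_{n_0}$, then the periodic orbits outside $Z$ have bounded period.*

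In these towers each floor consists of two floors of the next level, its *children*, and an open *gap* between them. By (T3), $f$ is affine on each gap.

### 3.2 Upper Bounds

**Definition 2.** An *instruction* of size $D$ is a list of at most $D$ pairs $(E,j)$, where the $E$ are disjoint intervals (possibly points) and $f^j$ is affine on $E$. It acts on states $(y,\tau)$. If $y\in E$ and $\tau\ge j$ for a listed pair, it *fires* and produces $(f^j(y),\tau-j)$. Otherwise it does nothing. A *program* is a sequence of instructions. It *computes* $f^k$ if it takes $(x,k)$ to $(f^k(x),0)$ for every $x$.

**Lemma 4.** *For every ReLU map, $f^k$ is computed by a program of $O(\Phi(k))$ instructions whose size is bounded independently of $k$.*

Instructions are discontinuous, but a whole program can still be simulated exactly.

**Lemma 5.** *Suppose $T$ instructions of size $D$ compute $f^k$. Then for every integer $b\ge1$,*
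$$f^k\in\mathcal N\big(100(4D+2)^b,\ 2\lceil T/b\rceil+5\big).$$

### 3.3 Lower Bounds

**Lemma 6.** *Suppose $f$ has a period greater than $2$. There are $c',\varepsilon>0$ such that, for every large $k$, some interval of length $2\varepsilon$ is contained in $f^k(E)$ for at least $2^{c'\Phi(k)}$ pairwise disjoint intervals $E$.*

Lemmas 4–6 are proved in Appendix B.

*Proof of Theorem 1.* For part 1, apply Lemmas 4 and 5 with the largest $b$ for which $100(4D+2)^b\le u$. Then $b=\Omega(\log u)$, so the depth is $O(\Phi(k)/\log u)+7$.

For part 2, suppose $\|f^k-g\|_\infty<\varepsilon$. On each $E$ from Lemma 6, $g$ takes values on both sides of the midpoint of the common interval. A nonconstant piece takes that value at most once, so $g$ has at least $2^{c'\Phi(k)}$ pieces. On the other hand it has at most $(2u)^\ell$.

The last assertions follow by taking $u$ constant in part 1, since a network with $s$ units has at most $2^s$ pieces. ∎

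## 4 Periods, Phase Transitions and Arithmetic

### 4.1 Algebraic Maps Have No Towers

Let $f$ be algebraic, and let $\mathbb F\subset\mathbb R$ be the number field generated by $B\cup f(B)$. Theorem 2 rests on one geometric and one Diophantine lemma. Both are proved in Appendix C.

**Lemma 7 (Filling).** *Suppose $f$ has a tight tower. Take $\chi,A$ from Lemma 2 and put $Q_n=e^{\chi p_n/2}$. There are $x\in K\cap\mathbb F$ and a finite set $\Lambda\subset\mathbb F_{>0}$ with the following property. Let $J_n$ be the closed interval between $x$ and $f^{p_n}(x)$. For all large $n$ and all $N\ge1$, the interior of $J_n$ contains at most $A^N$ pairwise disjoint closed intervals such that:*

1. *their total length is at least $|J_n|-Q_n^{-N}$;*
2. *each has length $\lambda/|a_1\cdots a_d|$, where $\lambda\in\Lambda$, $d<Np_n$, and the $a_i$ are nonzero slopes of $f$.*

Normalize the absolute values $|\cdot|_v$ of $\mathbb F$ so that the product formula holds and the given real place $v_0$ carries the usual absolute value. Let $S$ be a finite set of places containing the archimedean ones. Recall that $y$ is an *$S$-integer* if $|y|_v\le1$ for all $v\notin S$, and an *$S$-unit* if $|y|_v=1$ for all $v\notin S$. The height of an $S$-integer is $H(y)=\prod_{v\in S}\max(1,|y|_v)$.

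**Lemma 8.** *Fix $D\ge0$ and $\kappa,\delta>0$, and let $Q_n\to\infty$. There is no infinite sequence of $S$-integers $z_n$ and $S$-units $s_{n,1},\dots,s_{n,D}$, all of height at most $Q_n^\kappa$, with*
$$0<\Big|z_n-\sum_js_{n,j}\Big|\le Q_n^{-\delta}\min\big\{H(z_n)^{-1},|s_{n,1}|,\dots,|s_{n,D}|\big\}.$$

*Proof of Theorem 2.* Suppose $f$ has a tower. Make it tight and apply Lemma 7. Choose $S$ so that the nonzero slopes and the elements of $\Lambda$ are $S$-units, and so that $x$ and the intercepts of $f$ are $S$-integers.

One application of $f$ multiplies the height of an $S$-integer by at most a constant. Hence $z_n=|J_n|$ is a positive $S$-integer, and there is a fixed integer $N$ with $H(z_n)\le Q_n^N$ for all large $n$.

Take the intervals given by Lemma 7 for $N+1$. There are fewer than $M=A^{N+1}+1$ of them, and their lengths are $S$-units of height $Q_n^{O(1)}$. One of the $M$ ranges
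$$\big(Q_n^{-N-(i+1)/M},\ Q_n^{-N-i/M}\big],\qquad 0\le i<M,$$
therefore contains none of these lengths. Let $\theta_n$ be its upper end. Let $s_{n,1},s_{n,2},\dots$ be the lengths that exceed $\theta_n$, and put $r_n=z_n-\sum_js_{n,j}$.

Finitely many disjoint closed intervals in the interior of $J_n$ cannot exhaust its length, so $r_n>0$. Each omitted length is at most $\theta_nQ_n^{-1/M}$. The uncovered length is at most $Q_n^{-N-1}$, which satisfies the same bound. Thus
$$0<r_n\le MQ_n^{-1/M}\theta_n,\qquad \theta_n\le H(z_n)^{-1},\qquad \theta_n<s_{n,j}\ \text{ for all } j.$$
Along a subsequence the number of terms $s_{n,j}$ is constant. This contradicts Lemma 8 with $\delta=1/(2M)$.

So $f$ has no tower, and by Lemma 3 it is not an edge map. ∎

### 4.2 VC-Dimension and Decidability

**Proposition 9.** *In the doubling regime, $\mathcal H_{f,t}$ has finite VC-dimension for every $t$. In the edge and chaotic regimes, it has infinite VC-dimension for some $t\in(0,1)$.*

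The proof is in Appendix C. For real weights, the transitions in entropy and in VC-dimension therefore disagree exactly on the edge regime.

*Proof of Theorem 3.* By Theorem 2, $f$ is doubling or chaotic. By (F1), Theorem 1 and Proposition 9, all six statements hold in the first case and all fail in the second.

For any $n$ we can test whether $f$ has period $n$. Compute the affine pieces of $f,\dots,f^n$ in exact arithmetic, and compare their sets of fixed points. Run this test for $n=2,3,4,\dots$.

- If $n$ is a period and is not a power of two, report "chaotic".
- If $n$ is a power of two and is not a period, report "doubling, with largest period $n/2$".

Both reports are correct by Sharkovsky's theorem. The procedure runs forever only on edge maps, which Theorem 2 excludes. ∎

## 5 Comparison with Prior Works

| Question | Earlier work | This paper |
|---|---|---|
| Doubling regime | One hidden layer of polynomial width, for symmetric unimodal maps (Sanford and Chatziafratis, 2021) | Exact size $O(\log k)$, for all ReLU maps |
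| Edge regime | Not covered by those tradeoffs | Size $\Theta(\log^2k)$ and infinite VC-dimension |
| Chaotic regime | Width $2^{\Omega(k/\ell)}$ (Chatziafratis et al., 2019) | Not new; included for completeness |
| Absence of towers | Maps without plateaus (Martens and Tresser, 1996; Jiménez López and Snoha, 1997, for period doubling) | All algebraic ReLU maps |
| Deciding chaos | Follows from the previous row when there are no plateaus | All algebraic ReLU maps |

Several ingredients have earlier sources.

- **Dynamics.** Controlling products of slopes along cycles of intervals is the idea behind the plateau-free results. That edge maps have towers is known in various settings (Jiménez López and Snoha, 1997; Hu and Tresser, 1998), and we prove the version we need. The sign property in Lemma 10 is due to Coppel (1955).
- **Lower bounds.** The covering chains in Lemma 6 are one-way horseshoes, as studied by Roth et al. (2024). Intermediate growth of oscillations at the unimodal Feigenbaum point is classical in kneading theory. Proposition 9 is related to the sequence entropy results of Franzová and Smítal (1991).
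- **Networks.** Removing small error regions by taking a median is due to Lu et al. (2021). We add an extrapolation step that makes the result exact.
- **Arithmetic.** Lemma 8 is a variant of the lower bound for sums of $S$-units of Evertse (1984), and we use it in the manner of Corvaja and Zannier (2002). Laurent and Nogueira (2019) applied transcendence theory to rotation numbers of maps with two affine pieces.

## 6 Conclusion

The cost of iterating a scalar ReLU network is at most logarithmic, log-squared, or linear. For weights that can be written down exactly as algebraic numbers, the middle case disappears and the other two can be told apart by an algorithm.

Our constants depend on $f$, and our lower bounds concern $L_\infty$ error. The termination proof gives no bound on the running time. It would be valuable to bound the largest period of a zero-entropy map explicitly in terms of the bit length of its weights.

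## A Proofs about Towers

### A.1 Proof of Lemma 1

Let $K'=\bigcap_nC_n$ and $K=\bigcap_jf^j(K')$. Then $K$ is compact, $f(K)=K$, and $K$ contains the $\omega$-limit set of every point of $K'$. For a floor $I$ with successor $I^+$, the set $K\cap I$ is infinite and $f(K\cap I)=K\cap I^+$. Replace each $I$ by the convex hull $\hat I$ of $K\cap I$, and let $\hat C_n$ be the union of the hulls of level $n$.

We claim that $\bigcap_n\hat C_n=K$. Otherwise some point $y$ of this intersection lies in a component $(\alpha,\beta)$ of the complement of $K$, and $\alpha,\beta\in K$ share a floor at every level. For any $j$, choose preimages of $\alpha$ and $\beta$ under $f^j$ in $K$. They also share a floor at every level, so the interval between them lies in $K'$. Hence $y\in f^j(K')$ for all $j$, a contradiction.

Since $B$ is finite, $B\cap\hat C_n\subseteq K$ for large $n$. For these $n$, the extreme values of $f$ on $\hat I$ are attained at endpoints or breakpoints, hence on $K$. So $f(\hat I)=\hat I^+$, and the tower is tight.

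If $K$ contained no breakpoint, then $f^{p_n}$ would map a floor affinely onto itself. Its square would be the identity there, although points of $K$ have infinite orbits. ∎

### A.2 Proof of Lemma 2

Suppose that no plateau overlaps $C_{n_0}$ in a nondegenerate interval. Replacing each plateau by a small tent then preserves the tower, which contradicts (F3). So $f$ is constant on a nondegenerate subinterval of a floor. Take a maximal such subinterval. Its endpoints lie in $K$ by (T2) and (T3). They have the same image, so they share a floor at every level. Thus the subinterval lies in $K$.

Call a floor *special* if it contains a breakpoint. Each level has at most $m$ special floors. On every other floor $f$ is affine, with nonzero slope by (T1). Let $\Pi_n$ be the product of the absolute values of these slopes at level $n$. Choose $L$ so that all nonzero slopes of $f$ have absolute value in $[1/L,L]$.

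On a floor of level $n$, the map $f^{p_n}$ has at most $m^m$ pieces, and its nonzero absolute slopes are within a factor $L^m$ of $\Pi_n$. For $n'>n$, the map $f^{p_{n'}}=(f^{p_n})^{p_{n'}/p_n}$ has a nonzero slope on each floor of level $n'$. Estimating that slope at both levels gives
$$\Big|\frac{\ln\Pi_{n'}}{p_{n'}}-\frac{\ln\Pi_n}{p_n}\Big|\le m\ln L\,\Big(\frac1{p_n}+\frac1{p_{n'}}\Big).$$
So $\chi=\lim(\ln\Pi_n)/p_n$ exists, and $|\ln\Pi_n-\chi p_n|\le m\ln L$. For an integer $A\ge\max(m^m,L^{2m})$, the nonzero absolute slopes are within a factor $A$ of $e^{\chi p_n}$.

It remains to show that $\chi>0$. The components of $K$ are the intersections of nested floors. Let $W_0$ be a nondegenerate one. By (T1) and compactness, for each $j$ there is a component $W_j$ with $f^j(W_j)=W_0$. The components $W_j$ and $W_{j'}$ lie in different floors once $p_n>|j-j'|>0$, so $|W_j|\to0$. But $|W_{p_n}|\ge|W_0|e^{-\chi p_n}/A$, which forces $\chi>0$. ∎

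### A.3 Proof of Lemma 3

**Step 1.** *Let $\varphi$ be a continuous self-map of a compact interval that is not chaotic. Then each cycle $P$ of length at least $4$ lies in a cycle of intervals of period $2$.*

Let $P_0<P_1$ be the halves of $P$. By (F2), each is a cycle of $h=\varphi^2$. Let $[\alpha,\beta]$ be the convex hull of $P_0$, and let $U=\bigcup_jh^j([\alpha,\beta])$. This union is increasing, so $U$ is an interval and $h(U)=U$.

We have $h(\beta)<\beta$ and $h(\min P_1)>\min P_1$. So $h$ has a least fixed point $z>\beta$, it satisfies $z<\min P_1$, and $h(y)<y$ on $[\beta,z)$.

If $z\in U$, choose $j$ with $z\in h^j([\alpha,\beta])$ and $h^j(\beta)=\alpha$. Then $[\alpha,\beta]$ and $[\beta,z]$ form a horseshoe for $h^j$, contrary to (F1). Hence $z\notin U$, and $\overline U=[a,b]$ with $b\le z$.

Suppose $b=z$, and let $\mu=\max_{[a,\beta]}h$. If $\mu<z$, then $[a,\mu]$ is $h$-invariant and contains $[\alpha,\beta]$, which contradicts $b=z$. If $\mu=z$, then $h(a)=z$ and $a\notin U$, because $z\notin h(U)$. In that case $h(\overline U)=(a,z]$ is not compact. Hence $b<z$.

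By symmetry, the interval $U'$ built from $P_1$ has its closure to the right of $z$. The hull of each half is contained in the $\varphi$-image of the other hull. Therefore $\varphi(U)\subseteq U'$ and $\varphi(U')\subseteq U$, and the closures form the required cycle.

**Step 2.** *A cycle $P$ of $f$ of length $2^q$ lies in nested cycles of intervals of periods $1,2,\dots,2^{q-1}$.*

Suppose $P$ lies in such a cycle of period $p\le2^{q-2}$. Apply Step 1 to $f^p$ on one floor, obtaining intervals $V,V'$. For $i<p$, the images $f^i(V)$ and $f^i(V')$ are disjoint, since $f^{p-i}$ maps them into $V'$ and $V$. Each contains at least two points of $P$. Together they form a cycle of period $2p$.

**Step 3.** Let $D_P$ be the cycle of period $2^{q-2}$ from Step 2. It contains a breakpoint, because an affine map has no 4-cycle. Call a breakpoint *deep* if it lies in a cycle of intervals of period $2^n$ for every $n$. Since $B$ is finite, $D_P$ contains a deep breakpoint whenever $q$ is large. In particular, deep breakpoints exist.

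Let $w$ be deep, so that its orbit is infinite. Choose cycles $D_i\ni w$ of period $2^i$. For $0\le j<2^n$, intersect the floors of $D_1,\dots,D_n$ that contain $f^j(w)$. Each intersection contains infinitely many orbit points, and these intersections are the floors of a tower containing $w$. Tighten one such tower $(C_n^w)$ for each deep $w$, using a common $n_0$.

Finally, let $q$ be large and let $w\in D_P$ be deep. Every floor of $D_P$ meets $\omega(w)\subseteq C^w_{n_0}$. If $2^{q-2}>2^{n_0+1}$, one of these floors contains no endpoint of a floor of $C^w_{n_0}$, and so lies inside $C^w_{n_0}$. It contains a point of $P$, so $P\subseteq Z$. ∎

## B Additional Proofs for Section 3

### B.1 Itineraries in the Doubling Regime

**Lemma 10.** *Let $f$ be in the doubling regime, and let $\mathcal P$ be a finite partition of $[0,1]$ into intervals. There are $p,s$ such that, for every $x$, the points $f^j(x)$ and $f^{j+p}(x)$ lie in the same member of $\mathcal P$ for all but at most $s$ indices $j\ge0$.*

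*Proof.* Let $2^q$ be the largest period and let $h=f^{2^q}$. All iterates $h^n$, $n\ge1$, have the same fixed points.

We first show that $h^n(y)-y$ has the sign of $h(y)-y$. Both signs are constant on each component $I$ of the set of non-fixed points. By symmetry, suppose $h(y)>y$ on $I$. If $0\in I$, then $h^n(0)>0$. Otherwise the left endpoint of $I$ is fixed, and $y<h(y)<\dots<h^n(y)$ for $y\in I$ close to it.

Partition $[0,1]$ into $r$ intervals, points allowed, on each of which $h$ is affine, $h(y)-y$ has constant sign, and each of $y,\dots,f^{2^q-1}(y)$ stays in one member of $\mathcal P$. The successive visits of an $h$-orbit to one such interval form a monotone sequence, and so do their images under $h$. Hence the interval that follows a given one changes at most $r-1$ times.

These changes cut time into at most $r^2$ windows. Within each window, the current interval determines the next. So the intervals visited at times $j$ and $j+r!$ agree, unless $j$ is among the first $r$ or last $r!$ times of a window. Take $p=2^qr!$ and $s=2^qr^2(r+r!)$. ∎

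### B.2 Proof of Lemma 4

The *cells* of $f$ are the breakpoints and the open intervals between them. The *step* instruction lists $(E,1)$ for each cell $E$. In the chaotic regime we use $k$ steps.

Starting from $(x,k)$, the state is always of the form $(f^{k-\tau}(x),\tau)$. We call $k-\tau$ the *clock*. It suffices to bring the clock to $k$.

**Skipping periodic stretches.** Fix $p$ and $s$. For $T\le k$, call an index $j<T-p$ *exceptional* if $f^j(x)$ and $f^{j+p}(x)$ lie in different cells. We build a program of length $O(\log k)$, independent of $x$ and $T$, that brings the clock to at least $T$ whenever at most $s$ indices are exceptional.

For a word $w$ of $p$ cells, let $E_{w,i}$ be the set of points whose first $p2^i$ cells spell $w$ repeated $2^i$ times. This is an interval, possibly empty, on which $f^{p2^i}$ is affine. Instruction $i$ lists the pairs $(E_{w,i},p2^i)$ for all $w$. A *round* runs the instructions $i=\lfloor\log k\rfloor,\dots,0$, followed by $p$ steps.

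Suppose a round starts at clock $j_0<T$. Let $e$ be the first exceptional index at or after $j_0$, or let $e=T$ if there is none. The cell sequence has period $p$ on $[j_0,e)$, so instruction $i$ fires whenever the clock is at most $e-p2^i$. By downward induction, the clock exceeds $e-p2^i$ after instruction $i$. The round therefore ends with the clock at least $\min(e+1,k)$. Hence $s+1$ rounds suffice.

With Lemma 10 and $T=k$, this settles the doubling regime.

**Reaching a tower.** Let $f$ be an edge map, and take $Z$ from Lemma 3. Define $\tilde f$ to equal $f$ outside $Z$, and to interpolate affinely between the values of $f$ at the endpoints of each component of $Z$. Then $\tilde f$ maps components of $Z$ affinely into components. Its periods in $Z$ are therefore at most twice the number of components. Its other periodic orbits are orbits of $f$ outside $Z$. So $\tilde f$ has bounded periods and is in the doubling regime.

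The orbits of $f$ and $\tilde f$ agree until they enter $Z$. Apply Lemma 10 to $\tilde f$ and the cells of $f$, and let $T$ be the smaller of $k$ and the entry time. The program above then ends with $\tau=0$ or $y\in Z$.

Each cycle $C_{n_0}$ is forward invariant. It therefore suffices to build, for one tower, a program of length $O(\log^2k)$ that finishes from every state with $y\in C_{n_0}$. We then run these programs in turn.

**Instructions for a tower.** Let $U_n$ be the union of the special floors of level $n$, that is, those containing a breakpoint. Then $\emptyset\ne U_{n+1}\subseteq U_n$. We use three kinds of instruction of level $n$.

- $R_n$ advances a point of $U_n$ to its next visit to $U_n$. The return time is constant on each special floor and is at most $2^n$. The return map is affine on the intersection of that floor with each cell. Any $m$ consecutive return times add up to at least $2^n$.
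- $R'_n$ is $R_n$ restricted to $U_n\setminus U_{n+1}$.
- $G_{n,i}$ advances by $2^{n+i}$ steps those $y\in U_n$ with $f^j(y)\notin C_{n+1}$ for all $0\le j<2^{n+i}$. These orbit segments stay in gaps. So in each special floor, such points form an interval on which $f^{2^{n+i}}$ is affine.

All have size at most $2m^2$, and all map $U_n$ into $U_n$. Call a state *parked at level $n$* if $y\in U_n$ and $\tau<2^n$. Instructions of level at least $n$ preserve this property. Let $N=\lfloor\log k\rfloor+1$, which we may assume exceeds $n_0$.

**Ascent.** First run $2^{n_0}$ steps restricted to $C_{n_0}\setminus U_{n_0}$. Afterwards either $\tau=0$, and we are done, or $y\in U_{n_0}$. Then, for $n=n_0,\dots,N-1$, run $G_{n,N},\dots,G_{n,0}$ followed by $3m$ copies of $R'_n$.

We claim that if stage $n$ starts with $y\in U_n$, it ends with $y\in U_{n+1}$ or parked at level $n$. Let $\nu$ be the smaller of $\tau$ and the time $y$ needs to enter $C_{n+1}$. The instruction $G_{n,i}$ fires exactly when $\nu\ge2^{n+i}$, and it then reduces $\nu$ by that amount. So $\nu<2^n$ after $G_{n,0}$.

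If the state is not yet parked, then $y$ enters $C_{n+1}$ in fewer than $2^n$ steps, and $U_{n+1}$ in fewer than $3\cdot2^n$ steps. Hence some copy of $R'_n$ fails to fire. At that moment $y\in U_{n+1}$ or $\tau<2^n$, which proves the claim.

Since $\tau<2^N$, the ascent ends parked at some level at most $N$.

**Descent.** For $n=N-1,\dots,n_0$, run $m$ copies of $R_n$. A state parked at level $n+1$ becomes parked at level $n$: either all copies fire and use at least $2^n$ steps, or one fails because $\tau<2^n$. At the end $\tau<2^{n_0}$, and $2^{n_0}$ steps finish the computation. The total length is $O(N^2)$. ∎

### B.3 Proof of Lemma 5

Extend $F=f^k$ to $\mathbb R$ by clipping the input to $[0,1]$. This costs one layer.

**A network that is correct away from finitely many points.** Split the program into groups of at most $b$ instructions. One instruction partitions $[0,1]\times[0,k]$ into at most $4D+2$ boxes, and on each box it acts by a coordinatewise affine map. Preimages of boxes under such maps are boxes. So a group acts in the same way on at most $(4D+2)^b$ boxes.

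For a box, let $\sigma$ be the sum of the indicators of its four defining inequalities. Let $\phi$ be either coordinate of its affine map, so that $\phi\ge0$ on the box. For large $M$, the unit $\mathrm{ReLU}(\phi-M(4-\sigma))$ equals $\phi$ on the box and $0$ at all other states. Summing over the boxes gives the new state.

Replace each indicator by a ramp made of two ReLUs. If a coordinate $z$ is compared with $a$, the ramp can be chosen to be exact unless $0<|z-a|<\gamma$. This holds for both strict and weak inequalities. Each group now takes two layers of width at most $10(4D+2)^b$.

Each coordinate of the true state before a group is affine in $x$ on each of finitely many intervals. Where it is constant, a given ramp is exact once $\gamma$ is small. Where it is not constant, that ramp errs only within $O(\gamma)$ of a single point.

Hence there is a finite set $X$, which we take to contain the breakpoints of $F$, with the following property. For every $\eta>0$, some network $G$ of this architecture equals $F$ at all points farther than $\eta$ from $X$.

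**Exact correction.** Choose $\delta$ so that distinct points of $X$ are more than $10\delta$ apart, and take $\eta=\delta/10$. For $d\in\{\delta,2\delta\}$, define
$$L_d^\pm(x)=G(x\pm d)+\frac d\eta\Big(G(x\pm d)-G\big(x\pm(d+\eta)\big)\Big),$$
$$G_d(x)=\operatorname{med}\Big(L_d^-(x),\ L_d^+(x),\ \tfrac12\big(G(x-d)+G(x+d)\big)\Big).$$

Suppose both $x\pm d$ are farther than $2\eta$ from $X$. Then $L_d^\pm(x)$ is the value at $x$ of the affine function that agrees with $F$ near $x\pm d$. On $[x-d,x+d]$ the function $F$ has at most one breakpoint, so it is convex or concave there. If it is convex, then $F(x)=\max(L_d^-(x),L_d^+(x))$, which is at most the third argument of the median. The concave case is symmetric. In both cases $G_d(x)=F(x)$.

So $G$, $G_\delta$ and $G_{2\delta}$ can err only within $2\eta$ of $X$, $X\pm\delta$ and $X\pm2\delta$ respectively. These three regions are disjoint. Hence $F=\operatorname{med}(G,G_\delta,G_{2\delta})$ everywhere.

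This uses nine parallel copies of $G$. A median of three numbers is their sum minus their maximum and minimum, which takes two hidden layers. The stated bounds follow. ∎

### B.4 Proof of Lemma 6

We use a standard fact. If closed intervals satisfy $h(E_i)\supseteq E_{i+1}$ for $0\le i<j$, then some interval $E$ has $h^i(E)\subseteq E_i$ for all $i$ and $h^j(E)=E_j$. If the $E_i$ are drawn from a pairwise disjoint family, different sequences give disjoint intervals $E$.

**Chaotic regime.** Let $V_0,V_1$ be a disjoint horseshoe for $h=f^p$, and write $k=jp+r$ with $0\le r<p$. The $2^j$ sequences ending in $V_0$ give intervals with $f^k(E)=f^r(V_0)$. This is one of $p$ fixed nondegenerate intervals.

**Doubling regime.** There is a 4-cycle $x_1<x_2<x_3<x_4$. By (F2), $f^2$ exchanges $x_1$ with $x_2$, and $x_3$ with $x_4$. Choose a closed interval $V_0\subset(x_2,x_3)$ with $f^2(V_0)\supseteq[x_2,x_3]$, and let $V_1=[x_1,x_2]$. Then $f^4(V_0)\supseteq V_0\cup V_1$ and $f^4(V_1)\supseteq V_1$. The sequences $V_0\cdots V_0V_1\cdots V_1$ give $\lfloor k/4\rfloor$ intervals with $f^k(E)=f^{k\bmod4}(V_1)$.

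**Edge regime.** Take a tower from Lemma 3. Let $I$ be a floor of level $n$, and let $\Gamma$ be the closure of its gap. The map $f^{2^{n+1}}$ exchanges the two grandchildren of $I$ within each child. It sends the endpoints of $\Gamma$ into the two outer grandchildren, so the image of $\Gamma$ contains the two inner ones. Applying it again gives
$$f^{2^{n+2}}(\Gamma)=I.\tag{1}$$

Let $I_{n_0}\supset\dots\supset I_N$ be nested floors. Their closed gaps $\Gamma_n$ are pairwise disjoint. By (1), the map $h=f^p$ with $p=2^{N+2}$ satisfies
$$h(\Gamma_n)\supseteq\Gamma_{n'}\qquad(n_0\le n\le n'\le N).\tag{2}$$

Fix a nondegenerate interval $W\subseteq K$, which exists by Lemma 2. Put $N=\lfloor\frac12\log k\rfloor$, and choose $I_N$ so that $f^k(I_N)\supseteq W$. Write $k=jp+r$ with $p\le r<2p$. By (2) and (1), every sequence $n_0\le\nu_0\le\dots\le\nu_j=N$ gives an interval $E$ with
$$f^k(E)=f^r(\Gamma_N)=f^r(I_N)=f^k(I_N)\supseteq W.$$
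The number of these sequences is
$$\binom{j+N-n_0}{N-n_0}\ge(j/N)^{N-n_0}=2^{(1/4-o(1))\log^2k}.\qquad∎$$

## C Additional Proofs for Section 4

### C.1 Proof of Lemma 7

**Platforms.** Call $y$ *free* if none of $y,f(y),f^2(y),\dots$ is a breakpoint or lies on a plateau. Images of free points are free, and every iterate of $f$ is affine and nonconstant near a free point. A *platform* is a nondegenerate component of $f^{-j}(y)$, for some $j$ and some free $y$. A platform is a closed interval and contains no free point.

If $f^j(z)$ is free, then the component of $f^{-j}(f^j(z))$ containing $z$ does not grow when $j$ is increased. Indeed, $f^j$ maps the larger component onto a connected set that contains a free point and on which some iterate is constant. That set must be a single point. It follows that distinct platforms are disjoint.

The endpoints of a platform are breakpoints of an iterate of $f$, so they lie in $\mathbb F$. Call a platform a *root* if it meets $B$. There are at most $m$ roots. Let $\Lambda$ be the set of their lengths.

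A platform $W$ that is not a root lies in the interior of a piece of $f$. That piece is not a plateau, since otherwise $W$ would contain it. So $f$ is an affine homeomorphism near $W$, and $f(W)$ is again a platform.

Some iterate collapses $W$, so after finitely many steps $W$ is mapped affinely onto a root. Let $d(W)$ be the number of steps. Then
$$|W|=\lambda/|a_1\cdots a_{d(W)}|,$$
with $\lambda\in\Lambda$ and nonzero slopes $a_i$. Moreover, $d(W)\le i$ whenever $f^i(W)$ meets a plateau.

**Free points in the tower.** A point of $K$ has an infinite orbit, so it visits each breakpoint and each plateau at most once. It therefore has a free iterate.

The same holds for a point of $C_{n_0}$ that lies on a plateau. By (T1), its floor is not contained in the plateau, so the floor contains an endpoint of the plateau. That endpoint has the same image, and it lies in $K$ by (T3).

Let $x$ be a free iterate of a breakpoint in $K$. Then $x\in K\cap\mathbb F$. The interval $J_n$ lies in a floor of level $n$, and both of its endpoints are free. So every platform that meets $J_n$ lies in its interior.

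**Filling.** Take $n$ with $Q_n\ge A^2$. By Lemma 2, $f^{Np_n}$ has at most $A^N$ pieces on $J_n$. The pieces of nonzero slope have total length at most
$$A^N\big(Ae^{-\chi p_n}\big)^N\le Q_n^{-N}.$$

Let $E$ be a piece of slope zero. Then $f^i(E)\subseteq C_{n_0}$ meets a plateau for some $i<Np_n$. So a later iterate maps $E$ to a free point, and $E$ lies in a platform $W$ with $d(W)<Np_n$. These platforms are the required intervals. ∎

### C.2 Proof of Lemma 8

We use the Subspace Theorem of Schmidt and Schlickewei in the following form (Bombieri and Gubler, 2006, §7.2).

> Let $d\ge2$ and $\eta>0$. For each $v\in S$, let $L_{v,1},\dots,L_{v,d}$ be linearly independent linear forms in $d$ variables over $\mathbb F$. Then the vectors $Y$ of $S$-integers satisfying
> $$\prod_{v\in S}\prod_{i=1}^d|L_{v,i}(Y)|_v\le\Big(\prod_{i=1}^dH(Y_i)\Big)^{-\eta}$$
> lie in finitely many proper subspaces of $\mathbb F^d$.

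Suppose the sequence exists. Pass to a subsequence for which the span $V\subseteq\mathbb F^{D+1}$ of the vectors $(z_n,s_{n,1},\dots,s_{n,D})$ has the least possible dimension. Then no proper subspace of $V$ contains infinitely many terms.

Choose coordinate functions that form a basis of the dual of $V$, and express the form $r=z-\sum_js_j$ in this basis. Keeping the nonzero coefficients gives $r=c_1Y_1+\dots+c_dY_d$ on $V$. Here $d\ge1$, because the values $r_n$ are nonzero. If $z$ is among the $Y_i$, label it $Y_1$.

Let $L_{v_0,1}=\sum_ic_iY_i$, and let $L_{v,i}=Y_i$ in all other cases. Every $S$-unit $s$ satisfies $\prod_{v\in S}|s|_v=1$. So at the $n$th term the double product equals
$$|r_n|\prod_{v\in S\setminus\{v_0\}}|Y_1|_v.$$
If $Y_1=z_n$, this is at most $|r_n|H(z_n)$. If $Y_1=s_{n,j}$, it equals $|r_n|/|s_{n,j}|$. In both cases it is at most $Q_n^{-\delta}$.

If $d=1$, the double product is $|c_1|\prod_{v\in S}|Y_1|_v\ge|c_1|$ by the product formula. This is a contradiction for large $n$.

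If $d\ge2$, the Subspace Theorem with $\eta=\delta/(d\kappa)$ gives a nontrivial linear relation among $Y_1,\dots,Y_d$ that holds for infinitely many terms. This relation defines a proper subspace of $V$, which is again a contradiction. ∎

### C.3 Proof of Proposition 9

In the doubling regime, apply Lemma 10 to the partition $\{[0,t),[t,1]\}$. For any $d$ points, the label vectors at times $j$ and $j+p$ agree for all but $ds$ values of $j$. So at most $p+ds$ label vectors occur. Shattering requires $2^d\le p+ds$, which bounds $d$.

For the other regimes, it suffices to find $t$ with the following property. For every $M$ there is an iterate $h$ of $f$ such that every binary word of length $M$ equals $(\mathbf 1[h^i(x)\ge t])_{i=1}^M$ for some $x$. Indeed, take $M=2^d$ and form the $d\times M$ matrix whose columns are all labelings. Points that realize its $d$ rows are shattered.

In the chaotic regime, take $t$ between the intervals of a disjoint horseshoe.

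In the edge regime, choose nested floors $I_n$ that are alternately left and right children, and take $t\in\bigcap_nI_n$. The closed gaps $\Gamma_n$ then lie alternately strictly above and strictly below $t$. Given a word, put $\nu_0=n_0$. For $1\le i\le M$, choose $\nu_i\in\{n_0+2i,\,n_0+2i+1\}$ so that $\Gamma_{\nu_i}$ lies on the side prescribed by the $i$th letter. By (2) with $N=n_0+2M+1$, some $x$ satisfies $h^i(x)\in\Gamma_{\nu_i}$ for all $i$. ∎
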